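\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fU}{\mathfrak U}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\epsilon}
\newcommand{\be}{\bar\epsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\dist}{\operatorname{dist}}

\title{The Capacity of a Single Mixture: Blind Separation of Infinitely Many Finite Alphabet Sources with Poisson--Dirichlet Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many sources can be separated from one noisy mixture of infinitely many finite alphabet step functions. The unknown weights follow the Poisson--Dirichlet law with parameter $\theta$. The values of the sources on $K$ unknown segments are independent, with a known law of entropy $H$. There are $n$ observations with Gaussian noise of variance $\sigma^2$. We assume that each segment holds at least five of them, and that $\ln(n/\sigma^2)$ dominates the logarithm of the inverse minimal segment length. If $\theta H<1$, the number of leading sources that can be recovered exactly is, as $K\to\infty$, asymptotic to
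\[
\min\Big\{(1-\theta H)K,\ \frac\theta2\ln\frac n{\sigma^2}\Big\}.
\]
Below this number an explicit, though computationally expensive, estimator succeeds with probability tending to one. Above it, every estimator fails with probability tending to one. If $\theta H>1$, no growing number of leading sources can be recovered, even from noiseless data with known weights. No separation of the mixture values and no separability of the sources is assumed.
\end{abstract}

\section{Introduction}

This section presents the model, the results and the main ideas. The estimator is constructed in Section \ref{sec:method}, and the proofs are collected in the supplement at the end.

\subsection{The blind source separation problem with infinitely many sources}

Behr, Holmes and Munk \cite{BHM} showed that $m$ step functions with values in a known alphabet $\fA=\{a_1<\dots<a_k\}$, $k\ge2$, can be recovered together with their weights from a single noisy mixture. In their main application the sources are the copy-number profiles of the clones in a tumor, and the weights are the proportions of these clones.

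Their theory takes $m$ as known and rests on two conditions. First, the $k^m$ possible values of the mixture are at least $\delta$ apart; the smallest gap is called the \emph{alphabet separation boundary}. Second, the sources are \emph{separable}: for each source there is a segment on which it equals $a_2$ while all others equal $a_1$. Both conditions become exponentially restrictive as $m$ grows. The first forces $\delta=O(k^{-m})$, and for independent random sources the second needs exponentially many segments. The case of unknown $m$ is left open in \cite{BHM}.

In a population of clones there is no natural bound on $m$. One expects a few large clones followed by ever smaller ones. The question is then how many of them a single mixture reveals. We answer it for the classical model of such proportions, the Poisson--Dirichlet law $\mathrm{PD}(\theta)$ \cite{Kingman}. This is the law of the ranked weights of a Dirichlet process, and of the allele frequencies in a neutral population. The parameter $\theta>0$ measures diversity: the $i$th largest weight is $\exp(-(1+o(1))i/\theta)$.

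\medskip\noindent\emph{The model.} Let $\pi$ be a positive probability vector on $\fA$, with entropy $H=-\sum_a\pi(a)\ln\pi(a)$. Let $0=\tau_0<\dots<\tau_K=1$ be deterministic change points, with minimal distance $\lambda$. Let $\omega_1>\omega_2>\cdots$ have law $\mathrm{PD}(\theta)$, and let $V_{ti}$, $t\le K$, $i\ge1$, be i.i.d.\ with law $\pi$ and independent of $\omega$. The sources and their mixture are
\[
f^i=\sum_{t=1}^KV_{ti}\mathbf 1_{[\tau_{t-1},\tau_t)},\qquad g=\sum_{i=1}^\infty\omega_if^i .
\]
With $\sigma>0$ and independent standard normal $Z_l$, we observe
\[
Y_l=g\big((l-1)/n\big)+\sigma Z_l,\qquad l=1,\dots,n .
\]

The quantities $\fA,\pi,\theta,\sigma$ are known. The weights, the sources, the change points and $K$ are unknown. In this model the alphabet separation boundary is zero, and the sources are almost surely not separable. We write $V_i=(V_{ti})_{t\le K}$, and say that an estimator \emph{recovers $J$ sources} if it returns $V_i$ without error for all $i\le J$.

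\subsection{Phase transition and exact recovery}

We fix $\fA,\pi,\theta$ and let $K\to\infty$, while $n$, $\sigma$ and the change points may depend on $K$. Put $\Lambda=\ln(\sqrt n/\sigma)$. Our first theorem assumes
\begin{equation}\label{A}
n\lambda\ge5,\qquad \Lambda>0,\qquad \ln(1/\lambda)=o(\Lambda).
\end{equation}
Since $K\le1/\lambda$, this implies $\ln K=o(\Lambda)$.

\begin{theorem}[Capacity of a single mixture]\label{main}
Assume $\theta H<1$ and \eqref{A}. Fix $\eta\in(0,1)$ and let
\[
J^\star=\min\{(1-\theta H)K,\ \theta\Lambda\}.
\]
\begin{enumerate}
\item There is a randomized estimator which, with probability tending to one, finds $K$, recovers $(1-\eta)J^\star$ sources, and satisfies
\[
\sup_{i\ge1}|\hat\omega_i-\omega_i|\le e^{-(1-\eta)J^\star/\theta},\qquad
\max_t|\hat\tau_t-\tau_t|\le\frac2n+2e^{-\eta\Lambda/4}.
\]
\item For every estimator, even one that knows the change points, the probability of recovering $(1+\eta)J^\star$ sources tends to zero.
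\end{enumerate}
\end{theorem}

\begin{theorem}[Critical and supercritical diversity]\label{super}
Suppose that $g$ is observed without noise and that the change points are known.
\begin{enumerate}
\item If $\theta H=1$ and $\eta>0$ is fixed, the probability that an estimator recovers $\eta K$ sources tends to zero.
\item If $\theta H>1$ and $J\to\infty$, the probability that an estimator recovers $J$ sources tends to zero, even if it knows $\omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[a)] Below the transition and at low noise, the number of recoverable sources is linear in the number of segments. For fair binary sources the transition is at $\theta=1/\ln2$. For these sources and $\theta=1$, the $K$ values of $g$ reveal about $0.307K$ sources, each on all $K$ segments.
\item[b)] For fixed $\sigma$, the condition $1/\delta=o(\sqrt{\ln n})$ under which consistency is obtained in \cite{BHM} allows $m=O(\ln\ln n)$ sources. In the present model, a sufficiently large multiple of $\ln n$ segments, of length $n^{-o(1)}$, gives $J^\star\sim(\theta/2)\ln n$. The weights are then estimated at the parametric rate, up to an arbitrarily small power of $n$.
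\item[c)] The probabilities include the randomness of $\omega$. By Markov's inequality, part 1 of Theorem \ref{main} also holds conditionally on $\omega$, outside a set of weight sequences of vanishing probability.
\end{enumerate}
\end{remark}

\subsection{Methodology: first approaches}\label{sec:first}

One might keep $m$ sources and treat the others as noise. But the neglected part is of order $\omega_m$, while the separation boundary of the retained part is at most $(a_2-a_1)\omega_m$ and can be much smaller. One might instead peel off the sources one at a time. The difficulty is then that the weights of the sources already found are not known exactly, and their errors mask the smaller sources.

The following heuristic explains the constant. Suppose that $j$ sources have been found. What remains of $g$ on a segment is a draw from a fractal law of dimension $\theta H$. The $j$ unknown weights use up $j$ of the $K$ observed real numbers. The other $K-j$ must describe a vector of dimension $\theta HK$. This suggests that one can continue as long as $j<(1-\theta H)K$.

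Our estimator peels off one scale of weights at a time, and estimates the earlier weights afresh at each scale. It chooses them so that the residual is explained by as few new sources as possible. To analyze this choice we must exclude every wrong weight vector. The hard cases have additive structure, because their errors take few values and may leave the residual almost as simple as before. We handle them by an inverse Littlewood--Offord argument, combined with a bound on the intersection of a random fractal with an arbitrary progression. The new weights are then read off from those translations of the residual law that overlap it most.

\subsection{Related work}

Identifiability for finitely many sources is studied in \cite{BM1}, including an unknown finite number of separable sources in the noiseless case. Minimax rates for a fixed known number of separable sources and several mixtures are in \cite{BM2}. The hidden subset sum problem \cite{NS,CG} is a noiseless analogue with finitely many binary sources and large integer weights, for which lattice algorithms are available. We know of no earlier result on the number of sources recoverable from an infinite mixture with unknown weights.

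The critical value itself is known from the law of a \emph{single} value of $g$ given the weights. Answering a question of Arratia, Peres, Simon and Solomyak \cite{PSS} showed for fair binary sources that this law has dimension $\theta\ln2$ if $\theta\ln2\le1$, and is absolutely continuous otherwise. Their general theorem has the same threshold in terms of entropy. Our Lemma \ref{trans} extends their transversality argument from pairs of words to tuples. Part 2 of Theorem \ref{super} is a short argument in the spirit of their result and of the projection entropy of Feng and Hu \cite{FH}. The main new result is Theorem \ref{main}, in which the weights must be learned from the same $K$ values.

The dimension count in Section \ref{sec:first} parallels the role of information dimension in analog compression \cite{WV}. The greedy construction of progressions follows Tao and Vu \cite{TV}. Balancing the size of a net against a small ball probability is a standard method in random matrix theory; see \cite{RV}. The bound on the number of words in a subspace goes back to Odlyzko \cite{Od}.

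\section{Method and theory}\label{sec:method}

\subsection{Reduction to a Poisson process}

The weights sum to one. After an affine change of the data we may therefore assume that $\pi$ has mean zero and that $a_2-a_1=1$. This multiplies $\sigma$ by a constant, which plays no role below.

Let $(w_i)$ be a Poisson process on $(0,1]$ with intensity $\theta\,dx/x$, and let $T=\sum_iw_i$. If $T'$ has the Gamma$(\theta,1)$ law and is independent of $\omega$, then $(T'\omega_i)$ is a Poisson process with intensity $\theta e^{-x}dx/x$ \cite[Chapter 9]{Kingman}. Conditioning on $T'\le1$ does not change the law of $\omega$. It gives $(T'\omega_i)$ a bounded density with respect to the law of $(w_i)$, proportional to $e^{-T}\mathbf 1\{T\le1\}$. The statistician can draw $T'$ from this conditional law.

Our theorems assert that certain probabilities tend to zero. We may thus assume from now on that $\omega_i=w_i/T$ with $T$ known, and we may ignore the event $T>1$. We call $w_i$ a weight and $V_i$ its \emph{mark}, and put
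\[
G=\sum_iw_iV_i\in\R^K .
\]

The intervals $(e^{-q-1},e^{-q}]$, $q=0,1,\dots$, are called \emph{shells}. The numbers of weights in the shells are i.i.d.\ Poisson$(\theta)$. Given these numbers, the weights, in random order within each shell, are independent with density $1/x$ on their shells. The weights below $e^{-q}$, multiplied by $e^q$, are a copy of the whole process. Finally, $T$ has all exponential moments.

\subsection{Stable exact recovery}

The upper bound holds for arbitrary bounded errors. Let $\Sigma_r$ be the list of the pairs $(\lfloor e^rw_i\rfloor,V_i)$ with $w_i>e^{-r}$, in decreasing order of the weights.

\begin{theorem}[Stable exact recovery]\label{stable}
Let $0<\kappa<1-\theta H$. There is a constant $A$ such that the following holds for all integers $0\le r\le\kappa K/\theta$. From any random vector $y$ with $\|y-G\|_\infty\le K^{-A}e^{-r}$, a randomized procedure returns $\Sigma_r$ with probability $1-O(1/K)$.
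\end{theorem}

The error $y-G$ may depend on the weights and sources in any way. The theorem is obtained by iterating the next statement over the shells. We call an event \emph{likely} if it has probability $1-O(K^{-2})$.

\begin{proposition}[One shell]\label{one}
Let $0<\kappa<1-\theta H$. There are a constant $A$ and a randomized procedure with the following property. Let $j\le\kappa K$ and $\alpha\in[0,1]^j$. Let $F$ be a $K\times j$ matrix with i.i.d.\ entries of law $\pi$, independent of the $(w_i,V_i)$, and let
\[
\|y-F\alpha-G\|_\infty\le K^{-A}.
\]
Then it is likely, uniformly in $j$ and $\alpha$, that the procedure computes from $(F,y)$ the entries of $\alpha$ and the ordered weights above $e^{-1}$ up to an error $K^{-4}$, and the marks of these weights exactly.
\end{proposition}

The rest of this section describes the procedure. Fix $d>\theta H$ and $\delta>0$ with $\kappa\le1-d-4\delta$, and put $\gamma=\delta^2/100$. Implied constants never depend on $K$, $j$ or $\alpha$, and $\tO$ hides powers of $\ln K$. We write $F_t$ for row $t$ of $F$.

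We first add independent uniform variables on $[0,K^{3-A}]$ to the $y_t$. The original error then changes the law of the data by at most $K^{-2}$ in total variation. So we may assume that $y-F\alpha-G$ consists of these uniform variables. In particular, the pairs $(F_t,y_t)$ are i.i.d.\ given the weights.

\subsection{Resolutions and typical words}

A \emph{resolution} is a number $\eps=e^{-r}\in[K^{3-A},K^{-2}]$ with $r$ an integer. Put $\be=\eps\ln^2K$. At a given resolution, let $w=(w_1,\dots,w_L)$ list the weights above $\eps$, shell by shell from the top and in random order within shells. Let $b_l$ be the upper endpoint of the shell of $w_l$. Let $v^t\in\fA^L$ be the \emph{word} formed by the values of these sources on segment $t$.

It is likely that $L=O(\ln K)$ and that the other weights sum to at most $\eps\ln K$. We assume this at the boundedly many resolutions that we use. Then
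\begin{equation}\label{res}
|y_t-F_t\alpha-w\cdot v^t|\le\be/2\qquad\text{for all }t.
\end{equation}

For $R\ge1$, call $\eps$ \emph{$R$-regular} if $e^{(L-l+1)H}\le R(b_l/\eps)^d$ for all $l\le L$. With $\pi$ also denoting product measures, the \emph{typical words} are
\[
\cT_L(R)=\big\{v\in\fA^L:\ R^{-1}\le\pi(v_l,\dots,v_L)\,e^{(L-l+1)H}\le R\text{ for all }l\big\}.
\]
Hoeffding's maximal inequality gives, with $c=c(\pi)>0$,
\begin{equation}\label{typ}
1-\pi(\cT_L(R))\le2\exp(-c\ln^2R/L).
\end{equation}
If $\eps$ is $R$-regular, then for every $l$,
\begin{equation}\label{suffix}
\text{the words in $\cT_L(R)$ have at most }R^2(b_l/\eps)^d\text{ distinct suffixes }(v_l,\dots,v_L).
\end{equation}

\begin{lemma}[Choice of resolutions]\label{const}
There are constants $A_0,A_1,B$ such that
\[
\zeta=e^{-\lceil A_1\ln K\rceil},\qquad R_*=\zeta^{-(1-d)/4},\qquad \eps_b=e^{-b\lceil A_0\ln K\rceil}\quad(b=1,\dots,B)
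\]
satisfy $R_*\ge K^{10}$ and $\eps_1\le\zeta^4K^{-3}$, and such that the following is likely.
\begin{enumerate}
\item Both $\zeta$ and $\zeta^4$ are $R_*$-regular, and at both resolutions $\pi(\cT_L(R_*))\ge1-K^{-3}$.
\item At least one of $\eps_1,\dots,\eps_B$ is $K^\gamma$-regular.
\end{enumerate}
\end{lemma}

We choose $A$ so large that $K^{3-A}\le\eps_B$.

\subsection{Removing the known sources}

This step uses the rows $t\le K'=K-\lceil K/\ln K\rceil$. At resolution $\eps$, say that $L'\ge0$, $w'\in[0,1]^{L'}$ and $\alpha'\in[0,1]^j$ \emph{fit} if
\[
\dist\big(y_t-F_t\alpha',\ \{w'\cdot v:v\in\cT_{L'}(K^\gamma)\}\big)\le\be
\]
for all but $\delta K$ of these rows. Let $\hat\alpha(\eps)$ come from a fitting triple with minimal $L'$, and put $\hat\alpha(\eps)=0$ if there is none.

\begin{lemma}\label{remove}
It is likely that either $\eps$ is not $K^\gamma$-regular, or $|\hat\alpha_i(\eps)-\alpha_i|\le2\eps$ for all but $K^{1-\gamma/2}$ indices $i$.
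\end{lemma}

This is the only step in which the bound $\kappa<1-\theta H$ is used in full.

\subsection{Estimation of the weights}\label{sec:weights}

Now let $\eps=\zeta^4$. Add independent uniform variables on $[0,\eps]$ to the $y_t$ with $t>K'$. Given the weights, these rows $(F_t,y_t)$ are i.i.d.\ with a density of the form $\pi(\xi)\varphi(y-\alpha\cdot\xi)$.

Let $\mathcal F$ be the class of densities $\pi(\xi)\varphi_{w'}(y-\alpha'\cdot\xi)$ of the following kind.
\begin{itemize}
\item The vector $w'$ has at most $\ln^2K$ entries, which are multiples of $\eps/K$ in $[0,1]$. The function $\varphi_{w'}$ is the density of $w'\cdot v+U$, where $v$ has i.i.d.\ entries of law $\pi$ and $U$ is independent and uniform on $[0,\eps]$.
\item The vector $\alpha'$ is obtained from some $\hat\alpha(\eps_b)$, $b\le B$, by replacing at most $K^{1-\gamma/2}$ entries by multiples of $\eps/K^2$ in $[0,1]$.
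\end{itemize}
Let $(\hat\alpha,\hat\varphi)$ be the minimum distance estimate over $\mathcal F$ \cite[Chapter 6]{DL}, computed from the rows $t>K'$.

The weights are found from the overlap of $\varphi$ with its translates. Define
\[
\psi(c)=\int\sqrt{\varphi(z)\varphi(z+c)}\,dz,\qquad \varrho(u)=\sum_{a\in\fA}\sqrt{\pi(a)\pi(a+u)},
\]
with $\pi=0$ outside $\fA$. Define $\hat\psi$ from $\hat\varphi$ in the same way. Let $\varrho^*=\max_{u\ne0}\varrho(u)\in(0,1)$ and $\fU=\{u>0:\varrho(u)=\varrho^*\}$.

\begin{lemma}\label{overlap}
There is a constant $\varrho'<\varrho^*$ such that the following is likely.
\begin{enumerate}
\item $\psi(uw_i)\ge\varrho^*$ for all weights $w_i$ and all $u\in\fU$.
\item Every $c$ with $\psi(c)>\varrho'$ is within $\tO(\zeta^2)$ of $0$ or of some $\pm uw_i$ with $u\in\fU$.
\item Every $c$ with $\psi(c)>(1+\varrho^*)/2$ satisfies $|c|=\tO(\zeta^2)$.
\end{enumerate}
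\end{lemma}

Accordingly, put
\[
\widehat W=\big\{x>\zeta:\ \hat\psi(ux)>(\varrho'+\varrho^*)/2\text{ for all }u\in\fU\big\}.
\]
The entries of the estimate $\hat w$ form a maximal $\zeta^{7/4}$-separated subset of $\widehat W$.

\subsection{Estimation of the sources}\label{sec:sources}

Let $\bar\zeta=\zeta\ln^2K$. For each $t\le K$, choose a word $\hat v^t$ that maximizes $\pi(v)$ subject to
\[
|y_t-F_t\hat\alpha-\hat w\cdot v|\le\bar\zeta .
\]
The procedure returns $\hat\alpha$, the entries of $\hat w$ above $e^{-1}$, and the corresponding letters of the $\hat v^t$.

\section{Conclusion and discussion}

With Poisson--Dirichlet weights, an unbounded number of sources does not prevent blind separation. What matters is the product of the diversity of the weights and the entropy of the sources. When this product is below one, Theorem \ref{main} gives the number of recoverable sources to first order, without a separation boundary and without separability.

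Several questions remain. Our estimator uses exhaustive search, and we do not know whether $J^\star$ can be reached in polynomial time. The law $\pi$ is assumed known, and the source values are independent across segments. For Markov sources it is natural to ask whether the entropy rate replaces $H$. Our lower bounds concern exact recovery only. At $\theta H=1$ they give $o(K)$ sources, but not the true order.

\bigskip
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bfseries Supplement\end{center}

We use two published results.

\emph{Singular values} \cite[Theorem 1.1, Proposition 2.3]{RV}. Fix $c>0$ and a bounded, centered, nondegenerate law. If $N'\le(1-c)N$, all singular values of an $N\times N'$ matrix with i.i.d.\ entries of this law lie in $[c'\sqrt N,C\sqrt N]$, with probability $1-O(e^{-c'N})$.

\emph{Minimum distance estimation} (Yatracos; see \cite[Theorem 6.3]{DL}). For a finite class $\mathcal F$ and an i.i.d.\ sample with density $p$, the minimum distance estimate $\hat p$ satisfies
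\[
\|\hat p-p\|_1\le3\min_{p'\in\mathcal F}\|p'-p\|_1+4\Delta .
\]
Here $\Delta$ is the largest error of the empirical measure on the sets $\{p'>p''\}$ with $p',p''\in\mathcal F$.

We also use that a subspace of dimension at most $D$ contains at most $|\mathfrak D|^D$ vectors with entries in a finite set $\mathfrak D$. Indeed, some $D$ coordinates determine each of its vectors.

\section{Proofs of the upper bounds}

\subsection{Proof of Lemma \ref{const}}

Let $N_u$ be the number of weights in $(\eps,\eps e^u]$, for integers $1\le u\le\ln(1/\eps)$. The resolution is $R$-regular unless $HN_u-du>\ln R$ for some $u$. Since $\theta H<d$, there are $c,c'>0$ with $\theta(e^{cH}-1)-cd=-c'$. Then $\exp(c(HN_u-du))$ is a supermartingale with mean $e^{-c'u}$. So a violation has probability at most $R^{-c}$, and a violation at some $u>u_0$ has probability $O(e^{-c'u_0})$.

At resolutions $\zeta$ and $\zeta^4$ we have $L\le8\theta\ln(1/\zeta)$ except with probability $\zeta^{c''}$. In that case the bound \eqref{typ} for $R_*$ is at most $2\zeta^{c''}$. Here $c''>0$ does not depend on $A_1$. Thus $R_*\ge K^{10}$ and part 1 hold for large $A_1$.

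Take $A_0\ge\max(4A_1+4,2/c')$ and $u_0=\lceil A_0\ln K\rceil$. It is likely that no $\eps_b$ has a violation with $u>u_0$. The violations with $u\le u_0$ involve disjoint shells for different $b$. They occur for every $b$ with probability at most $K^{-c\gamma B}$. Part 2 follows with $B\ge2/(c\gamma)$.\qed

\subsection{Two auxiliary lemmas}

\begin{lemma}[Transversality]\label{trans}
Fix an integer $D$, a finite set $\mathfrak D\subset\R$ and $0\le\beta<1-d$. At resolution $\eps$, condition on the shell counts, and let $1\le l_0\le L$. Let $\mathcal U_1,\dots,\mathcal U_D\subset\mathfrak D^L$ be fixed sets, each satisfying the suffix bound in \eqref{suffix}. Let $\Gamma\subset\R$ be a fixed set with at most $3(|I|/\eps)^\beta$ points in every interval $I$ of length at least $\eps$.

Consider the event that there are $u^q\in\mathcal U_q$, $q\le D$, whose prefixes of length $l_0$ are linearly independent and which satisfy $\dist(w\cdot u^q,\Gamma)\le6\be$. Its probability is
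\[
\tO\Big(\big[R^2(\eps/b_{l_0})^{1-d-\beta}\big]^D\Big).
\]
\end{lemma}

\begin{proof}
Given such a tuple, let $l_q\le l_0$ be the least length at which the prefix of $u^q$ is not in the span of the prefixes of $u^1,\dots,u^{q-1}$. Then some combination
\[
\tilde u^q=u^q-\sum_{p<q}c_{qp}u^p
\]
has its first nonzero entry at $l_q$. The coefficients solve a linear system with entries in $\mathfrak D$ and fewer than $D$ unknowns. Up to order and repetition of the equations there are finitely many such systems, and we fix one solution of each. Hence the $c_{qp}$ are bounded, and the nonzero entries of $\tilde u^q$ are bounded above and away from zero. The $l_q$ are distinct. Otherwise we could cancel the first entry of $\tilde u^q$ with an earlier $\tilde u^p$, contrary to the definition of $l_q$.

Let $z_q\in\Gamma$ be within $6\be$ of $w\cdot u^q$. Then
\begin{equation}\label{tri}
\Big|w\cdot\tilde u^q-z_q+\sum_{p<q}c_{qp}z_p\Big|=O(\be),\qquad q\le D.
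\end{equation}
We count the possible triples $(l_q,u^q,z_q)$ in the order $q=1,\dots,D$. There are at most $L$ choices of $l_q$. The part of $u^q$ before $l_q$ lies in a known subspace of dimension less than $D$, so it has $O(1)$ choices. The rest of $u^q$ has at most $R^2(b_{l_q}/\eps)^d$ choices. Since $|w\cdot\tilde u^q|=O(Lb_{l_q})$, \eqref{tri} confines $z_q$ to a known interval of length $\tO(b_{l_q})$. This leaves $\tO((b_{l_q}/\eps)^\beta)$ choices.

For fixed triples, expose the weights in the order $w_L,\dots,w_1$. The density of $w_l$ is at most $e/b_l$ and the $l_q$ are distinct. So \eqref{tri} has probability at most $\prod_qO(\be/b_{l_q})$. Summing over the triples and using $b_{l_q}\ge b_{l_0}$ proves the lemma.
\end{proof}

Let $\mathcal G$ be the set of multiples of $\eps/\sqrt K$ in $[-1,1]$. Call $x\in\mathcal G^j$ \emph{spread} if more than $K^{1-\gamma/2}$ of its entries have modulus at least $\eps$. Let $\xi\in\fA^j$ have i.i.d.\ entries of law $\pi$. Write $\nu_P$ for the uniform law on a finite set $P$.

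\begin{lemma}[Progressions]\label{prog}
For large $K$ there is a family $\mathcal P$ of $K^{O(1)}$ sets $P\subset[-K,K]$, each $\eps$-separated and with $K^{1/4}\le|P|\le\eps^{-2}$, and an assignment of some $P\in\mathcal P$ to each spread $x$, such that:
\begin{enumerate}
\item at most $e^K(K^{4\gamma}|P|)^j$ vectors are assigned to $P$;
\item if $x$ is assigned to $P$, then for some $U$ independent of $\xi$ with $|U|\le\be$, the law of $x\cdot\xi+U$ is $\nu_P*\mu+\mu'$, where $\mu,\mu'$ are signed measures of total variation norm at most $2$ and $\eps^3$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Almost periods.} Let $M=\lceil3\log_2(1/\eps)\rceil$. Let $U_1,\dots,U_M$ be independent and uniform on $[0,\eps]$, and let $U$ be their sum. We build disjoint index sets $I_1,\dots,I_M$ in turn. Starting from $I_b=\emptyset$, add an unused index to $I_b$ as long as this raises the differential entropy of
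\[
W_b=U_b+\sum_{i\in I_b}x_i\xi_i
\]
by more than $K^{\gamma-1}$. This entropy lies between $\ln\eps$ and $\ln K+O(1)$. So $O(K^{1-\gamma}\ln^2K)$ indices are used in all. Call the other indices \emph{free}.

For a free $i$, the entropy increment is the mutual information between $\xi_i$ and $W_b+x_i\xi_i$. Let $\phi_b$ be the density of $W_b$. Pinsker's inequality and $a_2-a_1=1$ give
\begin{equation}\label{period}
\|\phi_b(\cdot-x_i)-\phi_b\|_1=O(K^{(\gamma-1)/2})\qquad\text{for all $b$ and all free $i$}.
\end{equation}

\emph{The progression.} Put $q=\lfloor K^{1/2-2\gamma}\rfloor$ and $m=\lceil K^\gamma\rceil$. As $x$ is spread, some free $i_0$ has $|x_{i_0}|\ge\eps$. Start with $P=\{0,\dots,q-1\}x_{i_0}$. As long as there is a free $i$ for which
\[
P+\{0,\dots,m-1\}\,qx_i
\]
consists of $m|P|$ points that are $\eps$-separated, replace $P$ by this set. After $\rho$ steps there are $qm^\rho$ such points in an interval of length $q(1+\rho m)$. Since $1/\eps=K^{O(1)}$, the process stops with $\rho=O(1)$. The final $P$ has the stated size and range. It is determined by $\rho+1$ elements of $\mathcal G$, so $K^{O(1)}$ sets can occur.

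\emph{Part 1.} By the stopping rule, each free $i$ satisfies $\dist(m'qx_i,P-P)<\eps$ for some integer $1\le m'<m$. Since $|P-P|\le2^{\rho+1}|P|$, the number $x_i$ lies in one of $O(m|P|)$ intervals of length at most $2\eps/q$. These contain $O(K^{3\gamma}|P|)$ points of $\mathcal G$ in total. The used indices and their values have $\exp(\tO(K^{1-\gamma}))$ choices.

\emph{Part 2.} Each point of $P$ is a sum of $O(K^{1/2-\gamma})$ numbers $x_i$ with $i$ free, counted with repetition. By \eqref{period}, $\Delta_b=\phi_b-\nu_P*\phi_b$ has norm $O(K^{-\gamma/2})\le1/2$. Telescoping gives
\[
\phi_1*\dots*\phi_M=\nu_P*\sum_{b=1}^M\Delta_1*\dots*\Delta_{b-1}*\phi_b*\dots*\phi_M\ +\ \Delta_1*\dots*\Delta_M .
\]
The sum has norm at most $2$, and the last term has norm at most $2^{-M}\le\eps^3$. Convolving with the law of the sum of $x_i\xi_i$ over the free indices completes the proof.
\end{proof}

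\subsection{Proof of Lemma \ref{remove}}

Condition on shell counts for which $\eps$ is $R$-regular, where $R=K^\gamma$. Put $\cT=\cT_L(R)$ and
\[
N(z)=\#\{v\in\cT:|w\cdot v-z|\le5\be\}.
\]

\emph{Step 1: progressions contain few typical values.} We claim that it is likely that
\begin{equation}\label{inter}
\sum_{p\in P}N(s-p)\le K^{6\gamma/\delta}|P|^{d+\delta}\qquad\text{for all }P\in\mathcal P,\ s\in\R.
\end{equation}
On replacing $5\be$ by $6\be$, it suffices to treat multiples $s$ of $\be$ in $[-2K,2K]$. Order the points of $s-P$, and split them into classes $\Gamma$ according to their rank modulo $\lceil|P|^{d+\delta}\rceil$. Put $\beta=1-d-\delta$. An interval $I$ of length at least $\eps$ contains at most
\[
\min(|P|,2|I|/\eps)\le|P|^{d+\delta}(2|I|/\eps)^\beta
\]
points of $s-P$. It therefore contains at most $3(|I|/\eps)^\beta$ points of each class. There are $K^{O(1)}$ classes in all.

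Let $l_0$ be the number of $l$ with $b_l\ge\eps K^{3\gamma/\delta}$. Lemma \ref{trans}, with all $\mathcal U_q=\cT$, gives the bound $\tO(K^{-\gamma D})$ for each class. (If $l_0=0$ there is nothing to exclude.) For a large constant $D$, it is thus likely that for every class the words $v\in\cT$ with $\dist(w\cdot v,\Gamma)\le6\be$ have at most $k^D$ prefixes of length $l_0$. By \eqref{suffix} they have at most $K^{2\gamma+3\gamma/\delta}$ suffixes after $l_0$. Each word is close to $\tO(1)$ points of $\Gamma$. Summing over the classes proves \eqref{inter}. Fix weights for which it holds.

\emph{Step 2: discretization.} By \eqref{typ} a word is atypical with probability $o(1)$. So it is likely that at most $\delta K/2$ of the $v^t$ are atypical, and that $\|F\|=O(\sqrt K)$. By \eqref{res} the true triple then fits. Hence the selected triple $(L',w',\hat\alpha(\eps))$ has $L'\le L$.

Round $\alpha-\hat\alpha(\eps)$ to $x\in\mathcal G^j$. The rounding error has Euclidean norm at most $\eps$, so only $o(K)$ entries of its image under $F$ exceed $\be$ in modulus. Round $w'$ to multiples of $\eps/K$, and let $S=\{w'\cdot v:v\in\cT_{L'}(R)\}$ for the rounded vector. Then $|S|\le Re^{LH}$, and there are $e^{O(\ln^2K)}$ possible sets $S$. At least $(1-2\delta)K$ rows satisfy
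\begin{equation}\label{row}
v^t\in\cT,\qquad\dist(w\cdot v^t+F_tx,\ S)\le4\be .
\end{equation}
If the conclusion of the lemma fails, then $x$ is spread.

\emph{Step 3: union bound.} Fix $S$ and a spread $x$, assigned to $P$. Typical words have probability at most $Re^{-LH}$, and $N\le|\cT|\le R^2/\eps$. By Lemma \ref{prog} and \eqref{inter}, a row satisfies \eqref{row} with probability at most
\begin{align*}
R^2\sup_s\E N(s-x\cdot\xi-U)&\le R^2\big(2K^{6\gamma/\delta}|P|^{d+\delta-1}+R^2\eps^2\big)\\
&\le K^{9\gamma/\delta}|P|^{d+\delta-1}.
\end{align*}
The rows are independent, and $\kappa-(1-2\delta)(1-d-\delta)\le-\delta$. Sum over $S$, over the set of rows that satisfy \eqref{row}, and over $x$, using part 1 of Lemma \ref{prog}. The failure probability is at most
\[
e^{O(K)}\sum_{P\in\mathcal P}\big(K^{13\gamma/\delta}|P|^{-\delta}\big)^K\le e^{O(K)}K^{(0.13-0.25)\delta K}.
\]
This is $O(K^{-2})$.\qed

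\subsection{Proof of Lemma \ref{overlap}}

For part 1, write $\varphi=\sum_a\pi(a)\phi(\cdot-aw_i)$, where $\phi$ is the density of the sum without source $i$. By the Cauchy--Schwarz inequality,
\[
\sqrt{\varphi(z)\varphi(z+uw_i)}\ge\sum_a\sqrt{\pi(a)\pi(a+u)}\,\phi(z-aw_i).
\]
Integration gives $\psi(uw_i)\ge\varrho(u)$.

For the other parts we work at resolution $\eps=\zeta^4$, with $\cT=\cT_L(R_*)$. We condition on shell counts as in part 1 of Lemma \ref{const}. Let $l_0$ and $l_1$ be the numbers of weights above $\zeta^3$ and $\zeta^2$. Put
\[
\varrho''=\max\Big\{(\varrho^*)^2,\ \max_{u\ne0,\ |u|\notin\fU}\varrho(u)\Big\}<\varrho^*,\qquad
\chi=\tfrac12\min\{\varrho^*-\varrho'',\,1-\varrho^*\},
\]
and $\varrho'=\varrho''+\chi$. Call a vector \emph{dense} if it has more than $s_0$ nonzero entries among its first $l_0$, where $s_0$ is a constant chosen below. Call a word $v$ \emph{$c$-bad} if there is $v'\in\cT$ such that $v'-v$ is dense and $|w\cdot(v'-v)-c|\le\be$.

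\emph{Step 1: it is likely that, for all $c$, the $c$-bad words have probability at most $\chi^2/9$.} We may assume $l_0\ge1$. Draw independent words $\tilde v^1,\dots,\tilde v^D$ of law $\pi$, independent of $w$. Let $E$ be the event that, for some $c$, there are $u^q\in\cT-\tilde v^q$ with $|w\cdot u^q-c|\le\be$ and with linearly independent prefixes of length $l_0$.

Apply Lemma \ref{trans} with $\beta=0$ to the sets $\Gamma=\{c'\}$, where $c'$ runs over the $K^{O(1)}$ multiples of $\be$ in $[-K,K]$. Since $R_*^2\zeta^{1-d}\le K^{-20}$, a large constant $D$ gives $\mathbf P(E)=O(K^{-2})$. Choose $s_0$ with
\[
k^{2D}(1-\min_a\pi(a))^{s_0}\le\chi^2/18 .
\]

Now fix $w$ for which the claim fails at some $c$. Suppose that $u^1,\dots,u^{q-1}$ have been found. The span of their prefixes contains at most $k^{2D}$ vectors with entries in $\fA-\fA$. A nonzero translation moves at least one letter out of $\fA$. So a given dense prefix can be added to that of $\tilde v^q$ without leaving $\fA^{l_0}$ with probability at most $(1-\min_a\pi(a))^{s_0}$. Hence, with probability at least $\chi^2/18$, the word $\tilde v^q$ is $c$-bad and yields a $u^q$ whose prefix is outside the span. Thus $\mathbf P(E\mid w)\ge(\chi^2/18)^D$, and the claim follows.

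\emph{Step 2: sparse differences are separated.} Consider the vectors $u$ of length $l_0$, with entries in $(\fA-\fA)-(\fA-\fA)$, that have at most $2s_0$ nonzero entries, at least one of them among the first $l_1$. There are $\tO(1)$ of them. For each, $|\sum_lu_lw_l|\le\zeta^{5/2}$ has probability $O(\zeta^{1/2})$. It is likely that this happens for none.

\emph{Step 3.} Fix $c$, and write $\varphi=\sum_v\pi(v)\phi(\cdot-w\cdot v)$, where the density $\phi$ is supported in $[-\be/2,\be/2]$. Delete the terms for which $v$ is atypical or $c$-bad. Their mass is at most $\chi^2/4$. So $\sqrt\varphi$ changes by at most $\chi/2$ in $L^2$, and $\psi(c)$ changes by at most $\chi$.

If no remaining term at $z$ overlaps a remaining term at $z+c$, then $\psi(c)\le\chi$. Otherwise, let $v,v'$ index two overlapping terms. Then $|w\cdot(v'-v)-c|\le\be$, so $v'-v$ is not dense, and
\[
\sum_{l\le l_0}w_l(v'_l-v_l)=c+\tO(\zeta^3).
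\]
By Step 2, the prefix $u$ of length $l_1$ of $v'-v$ is the same for all such pairs. It satisfies $c=\sum_{l\le l_1}u_lw_l+\tO(\zeta^2)$.

Group the remaining terms by their prefixes of length $l_1$. Use subadditivity of the square root, and then the Cauchy--Schwarz inequality for each pair of groups. This gives
\[
\psi(c)\le\chi+\sum_{v\in\fA^{l_1}}\sqrt{\pi(v)\pi(v+u)}=\chi+\prod_{l\le l_1}\varrho(u_l).
\]
The product is at most $\varrho^*$ unless $u=0$. It is at most $\varrho''$ unless $u=0$ or $u$ has a single nonzero entry, whose modulus is in $\fU$. Parts 2 and 3 follow.\qed

\subsection{Proof of Proposition \ref{one}}

\emph{The density estimate.} Let $\eps=\zeta^4$. By Lemmas \ref{const} and \ref{remove}, it is likely that some $\hat\alpha(\eps_b)$ is within $2\eps K^{-3}$ of $\alpha$ in all but $K^{1-\gamma/2}$ entries. Correct these entries on the grid of Section \ref{sec:weights}. Take for $w'$ the rounded weights above $\eps e^{-\lceil\ln K\rceil}$. These changes move each observation by $o(\eps)$. Because of the uniform smoothing, $\mathcal F$ therefore contains a density at $L^1$ distance $o(1)$ from the true one.

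The class $\mathcal F$ depends only on the rows $t\le K'$, and $\ln|\mathcal F|=\tO(K^{1-\gamma/2})$. There are at least $K/\ln K$ further rows, independent of the former given the weights. By Hoeffding's inequality and the minimum distance bound, it is likely that
\[
\sum_\xi\pi(\xi)\,\big\|\varphi\big(\cdot-(\alpha-\hat\alpha)\cdot\xi\big)-\hat\varphi\big\|_1=o(1).
\]
In particular $\hat\varphi$ is close to a translate of $\varphi$, so $\sup_c|\hat\psi(c)-\psi(c)|=o(1)$. Comparing the terms with $\xi_i=a_1$ and $\xi_i=a_2$ gives $\|\varphi(\cdot-\alpha_i+\hat\alpha_i)-\varphi\|_1=o(1)$, uniformly in $i$. Part 3 of Lemma \ref{overlap} now yields $\|\hat\alpha-\alpha\|_\infty=\tO(\zeta^2)$.

\emph{The weights.} By part 1 of Lemma \ref{overlap}, $\widehat W$ contains every weight above $\zeta$. Conversely, let $x\in\widehat W$. By part 2, for each $u\in\fU$ there are $u'\in\fU$ and an index $i(u)$ with
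\begin{equation}\label{ux}
ux=u'w_{i(u)}+\tO(\zeta^2).
\end{equation}
These weights are at least $c\zeta$, for a constant $c>0$.

Except with probability $\tO(\zeta^{1/2})$, no two distinct weights above $c\zeta$ satisfy $|w_i-\rho w_{i'}|\le\zeta^{3/2}$ with $\rho$ in the finite set $\{u_1u_2/(u_3u_4):u_1,\dots,u_4\in\fU\}$. With the same exception, no weight is within $\zeta^{3/2}$ of $\zeta$ or of $e^{-1}$. Then $i(u)=i$ does not depend on $u$. Taking the largest and the smallest $u$ in \eqref{ux} gives $x=w_i+\tO(\zeta^2)$.

Hence $\hat w$ has exactly one entry for each weight above $\zeta$, with error $\tO(\zeta^2)$. It also gives the correct order of these weights, and shows which of them exceed $e^{-1}$.

\emph{The sources.} Work at resolution $\zeta$. It is likely that all words $v^t$ are in $\cT_L(R_*)$. By \eqref{res} they satisfy the constraint of Section \ref{sec:sources}. Therefore
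\[
\pi(\hat v^t)\ge\pi(v^t),\qquad|w\cdot(\hat v^t-v^t)|\le3\bar\zeta .
\]
Fix $t$, the word $v^t$ and an index $l$ in the top shell. Consider the words $v$ with $\pi(v)\ge\pi(v^t)$ that first differ from $v^t$ at $l$. Their suffixes from $l$ have probability at least $R_*^{-1}e^{-(L-l+1)H}$. By regularity there are at most $R_*^2\zeta^{-d}$ such words. Each satisfies $|w\cdot(v-v^t)|\le3\bar\zeta$ with probability $O(\bar\zeta)$.

A union bound over $t$ and $l$ gives the error probability $\tO(KR_*^2\zeta^{1-d})=\tO(K^{-19})$.\qed

\subsection{Proof of Theorem \ref{stable}}

Use Proposition \ref{one} with a constant $\kappa'\in(\kappa,1-\theta H)$. The number of weights above $e^{-r}$ exceeds $\kappa'K$ with exponentially small probability. The list $\Sigma_0$ is empty.

For $q<r$, feed the procedure with the true list $\Sigma_q$ as follows. Let $F$ consist of its marks, and use the data
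\[
e^qy-\sum_{w_i>e^{-q}}\lfloor e^qw_i\rfloor V_i .
\]
Given the weights above $e^{-q}$, this is the setting of Proposition \ref{one}, with $\alpha$ the vector of fractional parts of the $e^qw_i$. So it is likely that we obtain the marks of all weights above $e^{-q-1}$, in order, and the numbers $e^{q+1}w_i$ up to an error $eK^{-4}$.

These determine $\Sigma_{q+1}$ unless one of the numbers $e^{q+1}w_i>1$ is within $K^{-3}$ of an integer. That has probability $O((q+1)K^{-3})=O(K^{-2})$. With probability $1-O(1/K)$ all $r$ steps succeed on their true inputs. By induction, the iteration started from $\Sigma_0$ then returns $\Sigma_r$.\qed

\subsection{Proof of Theorem \ref{main}, part 1}

Put $s=e^{-(1-\eta/4)\Lambda}$ and $\ell=\lceil ne^{-\eta\Lambda/4}\rceil$. Divide the observations into consecutive blocks of length $\ell$, dropping the remainder. There are at most $e^{\eta\Lambda/4}$ blocks, and the noise in a block mean has standard deviation $O(se^{-\eta\Lambda/8})$. So with probability tending to one this noise is at most $s$ in every block. By \eqref{A}, every segment contains at least three full blocks when $K$ is large.

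Next we bound the jumps of $g$ from below. We have $G_{t+1}-G_t=\sum_iw_i(V_{t+1,i}-V_{ti})$. The weights with a nonzero coefficient form a Poisson process of intensity $\theta'dx/x$, with $\theta'>0$. For a large constant $C$ it is likely that one of them lies in a shell above $K^{-C}$. Given the shell counts, the marks and the other weights, the sum then has a density bounded by $O(K^C)$. Hence, with probability $1-O(1/K)$, all these differences exceed $K^{-C-2}$ in modulus. On $\{T\le1\}$ all jumps of $g$ then exceed $6s$, because $\ln K=o(\Lambda)$.

Call a block \emph{flat} if it has two neighbors and its mean is within $2s$ of both their means. A block whose neighbors lie in its own segment is flat, so every segment has a flat block. A block that straddles a change point is not flat, since the means of its neighbors differ by more than $4s$. Two successive flat blocks lie in the same segment exactly when their means differ by at most $2s$.

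This identifies $K$. At most three blocks separate the flat blocks of adjacent segments, so the change points are located within $2\ell/n$. Taking one flat block from each segment and multiplying its mean by $T$, we obtain $y$ with $\|y-G\|_\infty\le s$.

Apply Theorem \ref{stable} with $r=\lfloor(1-\eta/2)J^\star/\theta\rfloor$. This is allowed because $r\le(1-\eta/2)(1-\theta H)K/\theta$ and, for large $K$, $s\le K^{-A}e^{-r}$. The list $\Sigma_r$ has a Poisson$(\theta r)$ number of entries, which exceeds $(1-\eta)J^\star$ with probability tending to one.

Put $\hat\omega_i=e^{-r}\lfloor e^rw_i\rfloor/T$ for the entries of $\Sigma_r$, and $\hat\omega_i=0$ for all other $i$. Then $\sup_i|\hat\omega_i-\omega_i|\le e^{-r}/T$, which gives the stated bound with probability tending to one.\qed

\section{Proofs of the lower bounds}

We use the following fact twice. If the posterior probability of the true value of a discrete variable tends to zero in probability, then so does the success probability of every estimator. Indeed, the probability of guessing correctly a value of posterior probability at most $t$ is at most $t$. We write $h$ for differential entropy, $I$ for mutual information, and $w$ for the whole sequence of weights.

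\subsection{Proof of Theorem \ref{main}, part 2, and Theorem \ref{super}, part 1}

\emph{The noise limit.} Let $J=\lfloor(1+\eta)\theta\Lambda\rfloor$. Then $\ln\omega_J=-(1+\eta+o_P(1))\Lambda$, so $\sqrt n\,\omega_J/\sigma\to0$ in probability. Reveal the weights and all sources except $V_J$. The law of $Y$ is then within total variation distance $O(\sqrt n\,\omega_J/\sigma)$ of a law that does not depend on $V_J$. So $V_J$ is found with probability at most $(\max_a\pi(a))^K+o(1)$.

It remains to prove the following statement.
\begin{quote}
If $\theta H\le1$ and $0<\eta<\theta H$, then the probability of recovering $(1-\theta H+\eta)K$ sources from $(T,G)$ tends to zero.
\end{quote}
The data can be simulated from $(T,G)$ and the change points, and recovering fewer sources is easier. So this statement completes both proofs. Put
\[
r=\Big\lceil\frac{(1-\theta H+\eta/3)K}\theta\Big\rceil,\quad r'=r+\lceil\sqrt K\rceil,\quad m=\Big\lceil\frac{\eta K}{3\theta}\Big\rceil,\quad M=\lceil K^{3/2}\rceil .
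\]
Call the marks of the weights in $(e^{-r'-m},e^{-r'}]$ the \emph{target}. With probability tending to one they are among the sources to be recovered. We reveal the numbers of weights above $e^{-r'}$ and above $e^{-r'-m}$, so that it suffices to show that the target cannot be found.

Given the number of weights in an interval $(b,b']\subset(0,1]$ with $b'\ge eb$, these weights, in random order, are i.i.d.\ with a monotone density bounded by $1/b$. Hence
\begin{equation}\label{shift}
\text{translating them by a vector $x$ changes their law by at most }\|x\|_1/b
\end{equation}
in total variation.

\emph{Step 1: adding Gaussian noise.} Let $Z\in\R^K$ be an independent standard normal vector, and put
\[
G'=\sum_{w_i>e^{-r'-M}}w_iV_i+e^{-r'-M}Z .
\]
Let $N=\lceil K^{5/4}\rceil$. There are about $\theta N$ weights in $(e^{-2N},e^{-N}]$. Pair them at random, and form the matrix whose columns are the differences of the paired marks. Its entries are i.i.d.\ and centered, so with probability tending to one it has a right inverse of norm at most one.

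In that case there is a vector $x$, indexed by these weights and not depending on their values, with
\[
\sum_ix_i=0,\qquad\sum_ix_iV_i=G'-G,\qquad\|x\|_1=O_P(K^2e^{-M}).
\]
Translating these weights by $x$ turns $(T,G)$ into $(T,G')$ and leaves the target unchanged. By \eqref{shift}, replacing $G$ by $G'$ changes the success probability by $o(1)$.

\emph{Step 2: the large weights hide a subspace.} Let $\alpha$ list the $j$ weights above $e^{-r}$ in random order, and let $F$ be the matrix of their marks. Here $j=(1-\theta H+\eta/3+o_P(1))K$. With probability tending to one, the least singular value of $F$ is at least one. Let $\Pi$ be the orthogonal projection onto the complement of $\{Fx:\sum_ix_i=0\}$. We may assume that its rank $p=K-j+1$ satisfies
\[
p\le(\theta H-\eta/4)K .
\]

Let $X$ be the part of $G'$ formed by $Z$ and the weights at most $e^{-r'}$. Write $X=\Pi X+Fx$ with $\sum_ix_i=0$. Then $x$ does not depend on the values in $\alpha$, and $\|x\|_1=O_P(K^2e^{-r'})$. Apply \eqref{shift} to $\alpha$. It shows that we may replace $X$ by $\Pi X$ in $G'$, again at a cost $o(1)$.

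In this new experiment, reveal all weights, and the marks of those above $e^{-r'}$. The only remaining observation is $\Pi X$. We condition on $\Pi$, which is independent of the smaller weights and their marks, and rescale by $e^{r'}$. The target now consists of the marks in the first $m$ shells, and we observe $w$ and $X_0$, where
\[
X_q=\Pi\Big(\sum_{e^{-M}<w_i\le e^{-q}}w_iV_i+e^{-M}Z\Big).
\]
Let $\phi_q$ be the density of $X_q$ given $w$, on the range of $\Pi$, and put $\Xi_q=\ln\phi_q(X_q)$. The posterior probability of the true target is
\begin{equation}\label{post}
\pi(\text{target})\exp(\Xi_m-\Xi_0),\qquad\text{where }\ln\pi(\text{target})=-(\theta H+o_P(1))Km .
\end{equation}

\emph{Step 3: the mean.} Put
\[
X'=\Pi\Big(\sum_{w_i>e^{m-M}}w_iV_i+e^{m-M}Z\Big),\qquad X''=\Pi\sum_{e^{-M}<w_i\le e^{m-M}}w_iV_i .
\]
Scale invariance gives $h(X_m\mid w)=h(X'\mid w)-pm$. Given $w$, the sum $X'+X''$ has the law of $X_0$ plus independent Gaussian noise. Moreover, $X'$ contains Gaussian noise of variance $e^{2(m-M)}$. The Gaussian channel bound therefore gives
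\[
h(X_0\mid w)\le h(X'+X''\mid w)\le h(X'\mid w)+\tfrac12e^{2(M-m)}\E\|X''\|_2^2=h(X'\mid w)+O(K).
\]
Consequently $\E(\Xi_m-\Xi_0)\le pm+O(K)$.

\emph{Step 4: the variance.} The variable $\Xi_0$ is a function of $Z$ and of $M$ independent marked shells. Let $\Xi_0^{(q)}$ be the same quantity with shell $q$ deleted.

The density $\phi_0$ is a mixture over the marks of shell $q$. Keeping only the true term shows that $\Xi_0-\Xi_0^{(q)}\ge-CKn_q$, where $n_q$ is the number of weights in the shell. Also $\E\exp(\Xi_0-\Xi_0^{(q)})=1$, because $\phi_0$ integrates to one. Hence $\E(\Xi_0-\Xi_0^{(q)})^2=O(K^2)$.

The Fisher information of $\phi_0$ is at most that of its Gaussian factor, which is $pe^{2M}$. By the Gaussian Poincar\'e inequality, the expected variance of $\Xi_0$ with respect to $Z$ is thus at most $p$. The Efron--Stein inequality gives $\operatorname{Var}\Xi_0=O(MK^2)=o(K^4)$. The same argument applies to $\Xi_m$.

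Since $m$ is of order $K$, we obtain $\Xi_m-\Xi_0\le pm+o_P(Km)$. The logarithm of \eqref{post} is then at most $-(\eta/4-o_P(1))Km$, which tends to $-\infty$.\qed

\subsection{Proof of Theorem \ref{super}, part 2}

Reveal $w$ and the source values on all segments but the first. Let $\xi^{(q)}$ list the values on the first segment of the sources in shell $q$. Put
\[
X_q=\sum_{w_i\le e^{-q}}w_iV_{1i},\qquad\iota_q=-\ln\mathbf P(\xi^{(q)}\mid w,X_q),
\]
where the conditional probability is evaluated at the true letters.

Given $w$ and the letters in the earlier shells, observing $X_0$ is the same as observing $X_q$. So the posterior probability of the true letters in the first $m$ shells is $\exp(-\sum_{q<m}\iota_q)$. The sequence $(\iota_q)$ is a shift-equivariant function of the i.i.d.\ rescaled shells. It is therefore stationary and ergodic.

Let $Z$ be an independent standard normal variable and let $s>0$. By scale invariance, and since adding noise increases entropy,
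\[
h(X_1+sZ\mid w)=h(X_0+esZ\mid w)-1\ge h(X_0+sZ\mid w)-1 .
\]
Thus $I(\xi^{(0)};X_0+sZ\mid w)\le1$. Lower semicontinuity of mutual information, as $s\to0$, gives $I(\xi^{(0)};X_0\mid w)\le1$. Hence $\E\iota_0\ge\theta H-1>0$.

By the ergodic theorem, the posterior probability of the true letters in the first $m$ shells tends to zero as $m\to\infty$. For fixed $m$, the sources in these shells are among the first $J$ with probability tending to one. Letting $J\to\infty$ and then $m\to\infty$ proves the claim.\qed

\end{document}
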